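# How Many Lags Does It Take to Refute a Game Form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite game form, in which each player moves once in a fixed order, is played repeatedly by finite automata. An observer knows the long-run frequencies of all sequences of $w$ consecutive action profiles. These resemble independent draws from a distribution that the information structure forbids. How much memory must a given player have if the game form is nonetheless correct? When the other players' memories are unrestricted, we show that the threshold is $C$ bits per period of the window as $w\to\infty$. We give a finite-dimensional formula for $C$ for every form, player and distribution. For a player whom nobody observes, $C$ is a conditional version of Wyner's common information. We also obtain an asymptotically tight inequality, valid for every $w$, between memory and serial dependence. The threshold is unchanged without a common calendar if the influence opportunity diagram has one source. With several sources the same holds for players downstream from all of them, provided the other players' joint distribution is one the form allows.

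**Keywords:** information structure, extensive form, finite automata, empirical inference, common information

## 1 Introduction

Penalva and Ryall (2008) show that an information structure can be tested without reference to payoffs. A player cannot condition on what he does not see, so a game form restricts the distribution of action profiles. Their argument treats the data as independent plays of one strategy profile. They point out that history-dependent play can create dependencies that the form forbids, and they suggest controlling for lagged variables.

We ask how many lags are needed. Suppose an observer finds a forbidden distribution $\mu$. She examines windows of $w$ consecutive periods and finds no serial dependence. Either the game form is wrong, or the players remember enough to coordinate in a way that such windows do not reveal. We determine how much is enough.

To each player $k$ we attach a number $C_k(\mu)$, his *memory rate*, which is computed from the one-period form. Suppose he is an automaton with $m$ states, the other players are arbitrary finite automata, and the long-run distribution of actions is $\mu$. Then, for every $w$,

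$$\text{serial dependence within }w\text{ periods}\;+\;\log_2 m\;\ge\; w\,C_k(\mu),$$

where serial dependence is measured in bits. Given the hypothesized form, everything here except $m$ is observable.

Our main result is that this exchange rate is exact. The inequality is asymptotically tight however the right side is divided between serial dependence and memory. Moreover, if $C_k(\mu)>0$ and $m\to\infty$, there is a sharp threshold at

$$w=\frac{\log_2 m}{C_k(\mu)}.$$

Windows shorter than this by a fixed fraction can be made to look like independent draws from $\mu$, with vanishing error. Windows longer by a fixed fraction are at total variation distance tending to one from such draws, whatever the players do. This remains true if all actions are disclosed after every period.

The simplest profiles attaining the threshold use synchronized counters. We show that players can often do without this common calendar by signalling along the arrows of Penalva and Ryall's influence opportunity diagram. If the diagram has one source, this works for every player and distribution. If it has several, it works for the players downstream from all sources, provided the other players' joint distribution is one the form allows.

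Section 2 reviews earlier work and Section 3 gives an example. Sections 4 and 5 introduce the model and the memory rate. Section 6 proves the inequality, and Section 7 states the threshold results. Sections 8 and 9 discuss limitations and conclude. Background and the longer proofs are in the appendices.

## 2 Related literature

Modelling players as automata goes back to Neyman (1985) and Rubinstein (1986). Neyman and Okada (1999) bound the entropy of play by the complexity of a strategy, and our inequality uses the same kind of accounting. Gossner and Hernández (2003), Gossner and Tomala (2007) and Bavly and Neyman (2014) study coordination under limits on complexity or monitoring. Gossner, Hernández and Neyman (2006) and Cuff and Zhao (2011) study communication through actions. These papers concern attainable payoffs or action frequencies. Boege et al. (2024) determine which conditional independencies of a graph survive in stationary diffusions. Our question is the quantitative one of what it costs to violate a restriction unnoticed.

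The closest mathematical work is on common information. Wyner (1975) found the rate of shared randomness that two isolated parties need to simulate a joint distribution; see also Cuff (2013). Witsenhausen (1976) studied this rate by convex duality, Lapidoth and Wigger (2016) gave a conditional version, and Yu and Tan (2018) proved a strong converse. For two simultaneous movers who observe nothing, our threshold is essentially these results restated for automata. The random coding in Lemma 2 also comes from this literature.

We go beyond it in two ways. First, the information structure is arbitrary. The player may both observe and be observed, and actions may feed back into everyone's later behavior. Second, Proposition 5 assumes no shared randomness or synchronization. Players must create both through their actions, and the memory needed to receive and relay signals is counted. The use of random words to mark a signal's arrival is borrowed from asynchronous communication (Tchamkerten, Chandar and Wornell, 2009).

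## 3 Examples and intuition

Consider the signalling form $1\to2\to3$ with actions in $\{0,1\}$. Player 2 sees $a_1$, and player 3 sees only $a_2$. In a single play, $a_1$ and $a_3$ must be independent given $a_2$.

Let $\mu_r$ be the distribution in which $a_1$ and $a_2$ are independent fair coins and, independently of them, $a_3$ agrees with $a_1$ with probability $(1+r)/2$. The form forbids $\mu_r$ for every $r>0$.

For $r=1$, take a de Bruijn cycle: a cyclic binary sequence of length $2^w$ containing each word of length $w$ once. Let players 1 and 3 follow it in step while player 2 tosses coins. The frequencies of $w$-period windows are then exactly those of independent draws from $\mu_1$. An observer who checks $w-1$ lags finds nothing and rejects the true form. Player 3 uses $2^w$ states, and Proposition 2 shows that he cannot use fewer.

Weaker dependence is cheaper, since players can store a rough plan and add private noise. By Proposition 1 below and Wyner's (1975) formula for a symmetric binary pair,

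$$C_3(\mu_r)=1+h_2\!\left(\frac{1-r}{2}\right)-2h_2\!\left(\frac{1-\sqrt r}{2}\right),$$

where $h_2$ is binary entropy. At $r=0.2$ this is about $0.270$ bits. If player 3 has 1,024 states, serial dependence must therefore appear within 38 periods. The usual measure of the violation, conditional mutual information, is only $0.029$ bits. Using it in place of $C_3$ would give 345 periods.

## 4 The framework

### 4.1 Game form

Players $N=\{1,\dots,n\}$, $n\ge2$, move in numerical order. Player $k$ has a finite action set $A_k$ with at least two elements, and $A=\prod_k A_k$. His information sets partition $A_1\times\dots\times A_{k-1}$. We write $X_k(a)$ for the one reached by the profile $a$.

A behavior strategy $\theta_k$ assigns a distribution on $A_k$ to each information set. The *empirical distributions* of the form are

$$\mathcal M=\Big\{\mu:\ \mu(a)=\prod_k\theta_k(a_k\mid X_k(a))\text{ for some }\theta\Big\}.$$

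The *influence opportunity diagram* (IOD) has an arrow $i\to k$ when a change in $a_i$ alone can change $X_k(a)$. Thus $X_k(a)$ depends only on the actions of $k$'s parents. A *source* is a player with no parents or, equivalently, with one information set. A player is *downstream* from $s$ if he is $s$ or can be reached from $s$ along arrows.

### 4.2 Automata

The form is played in periods $t=1,2,\dots$. Player $k$ has a finite set of states. In state $q$ he uses a behavior strategy $\theta_k^q$. He then draws his next state from a distribution that depends on $q$, the information set reached and his own action. Under *disclosure*, this distribution may depend on the entire action profile. All randomizations are independent. Nature, if present, is treated as a player.

The joint state is a finite Markov chain. A *steady state* is a profile of automata together with the stationary distribution of one recurrent class. The profile is *ergodic* if the chain has only one recurrent class and that class is aperiodic. An ergodic profile forgets its initial state, so it cannot rely on counters having been started together.

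### 4.3 Observed distributions

In a steady state, let $\nu_w$ be the distribution of $w$ consecutive action profiles. Realized frequencies converge to it almost surely. Its *serial dependence* is

$$J_w=wH(\nu_1)-H(\nu_w),$$

where $H$ is entropy and logarithms are to base 2. This is nonnegative, and it is zero exactly when the $w$ profiles are independent. We write $\mu^w$ for the law of $w$ independent draws from $\mu$, and $\|\cdot\|$ for total variation distance.

## 5 Memory rates

Fix a nonempty set of players $S$. Consider a single play in which the members of $S$ use behavior strategies, independently of everything else, while the other players may correlate freely. That is, the others draw a profile of pure strategies from a distribution $\sigma$ on the set $\Pi$ of such profiles.

Let $\mathcal F_S$ be the set of distributions on $A$ that arise in this way. It is compact, and it contains $\mathcal M=\mathcal F_N$ and hence every point mass.

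**Definition 1.** *Let*

$$\hat H_S(\mu)=\max\Big\{\sum_u p_uH(\rho_u):\ \sum_u p_u\rho_u=\mu,\ \rho_u\in\mathcal F_S\Big\},$$

*where the maximum is over finite mixtures. The* memory rate *of $S$ at $\mu$ is $C_S(\mu)=H(\mu)-\hat H_S(\mu)$. We write $C_k$ and $\mathcal F_k$ when $S=\{k\}$.*

The convex hull of $\{(\rho,H(\rho)):\rho\in\mathcal F_S\}$ is compact. Hence the maximum is attained, $|A|+1$ terms suffice, and $\hat H_S$ is concave and upper semicontinuous. If $U$ denotes the random index of the mixture, then

$$C_S(\mu)=\min I(U;a)=\min\sum_u p_uD(\rho_u\Vert\mu),\tag{1}$$

where $I$ is mutual information and $D$ is relative entropy.

Wyner's common information $W(y;z)$ is the minimum of $I(U;y,z)$ over variables $U$ given which $y$ and $z$ are independent.

**Proposition 1.**

*(a) $C_S(\mu)=0$ if and only if $\mu\in\mathcal F_S$. Also, $\mu\in\mathcal M$ if and only if $C_k(\mu)=0$ for every $k$.*

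*(b) If $k$ has no outgoing arrow, then $C_k(\mu)=\sum_X\mu(X)\,W_X(a_k;a_{-k})$. The sum is over his information sets of positive probability, and $W_X$ is computed under $\mu(\cdot\mid X)$.*

*(c) If histories $h,h'$ have positive probability and lie in one information set of $k$, then for every action $a_k$,*

$$C_k(\mu)\ge\frac{2}{\ln2}\,\mu(h)\,\mu(h')\,\big|\mu(a_k\mid h)-\mu(a_k\mid h')\big|.$$

Part (c) explains the gap in Section 3. The memory rate is at least linear in the size of a violation, whereas mutual information is quadratic in $r$.

The rate also locates the burden of remembering. In the signalling example $C_2(\mu_r)=0$, since players 1 and 3 can correlate directly. Also $C_1(\mu_r)=0$, since player 2 can encrypt $a_1$ with a fair bit known to player 3. But $\mathcal F_{\{1,2\}}=\mathcal F_3=\mathcal M$, so players 1 and 2 together have the same rate as player 3.

## 6 Empirical distributions and the memory rate

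In a steady state, let $q_S$ be the joint state of $S$ at the start of period 1, and let $m_S$ be the number of values it takes. The results of this section hold with or without disclosure.

**Lemma 1.** *Conditional on $q_S$ and on the profiles $a^1,\dots,a^{t-1}$, the distribution of $a^t$ belongs to $\mathcal F_S$.*

**Proposition 2.** *In every steady state, for all $S$ and $w$,*

$$J_w+\log m_S\ge w\,C_S(\nu_1).$$

**Proof.** The conditional distributions in Lemma 1 average to $\nu_1$. Hence

$$H(\nu_w)\le H(q_S)+\sum_{t=1}^wH(a^t\mid q_S,a^1,\dots,a^{t-1})\le\log m_S+w\hat H_S(\nu_1).\qquad\blacksquare$$

Letting $w$ grow gives a restriction that needs no bound on the number of states.

**Corollary 1.** *Every steady state satisfies $\liminf_w J_w/w\ge C_N(\nu_1)$.*

## 7 Refutation with lagged data

### 7.1 The threshold

Below the memory rate, even rough imitation of independent play is impossible.

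**Proposition 3.** *Fix $\mu$, $S$ and $R<C_S(\mu)$. There is a constant $K$ such that, for all $w$, every steady state with $m_S\le2^{wR}$, with or without disclosure, satisfies $\|\nu_w-\mu^w\|\ge1-K/w$.*

The next result shows that the rate in Propositions 2 and 3 cannot be improved. Write $y^+=\max(y,0)$. Implied constants may depend on the form, $\mu$, $S$ and $R$.

**Proposition 4.** *Fix $\mu$, $S$ and $R>0$. There is a sequence of steady states without disclosure, indexed by $w$, such that:*

*(i) each member of $S$ has at most $2^{wR+O(\log w)}$ states;*

*(ii) $\nu_1\to\mu$ and $J_w\le w\,(C_S(\mu)-R)^++O(\sqrt w)$;*

*(iii) if $R>C_S(\mu)$, then $\|\nu_w-\mu^w\|\to0$ and $J_w\to0$.*

*The bound in (i) also holds for $m_S$.*

Since $C_S$ is lower semicontinuous, Proposition 2 implies that $J_w/w\to(C_S(\mu)-R)^+$ along this sequence. Memory and serial dependence thus substitute for each other bit for bit.

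**Corollary 2.** *Let $\Delta_k(w,R)$ be the infimum of $\|\nu_w-\mu^w\|$ over steady states in which player $k$ has at most $2^{wR}$ states. With or without disclosure,*

$$\lim_{w\to\infty}\Delta_k(w,R)=\begin{cases}1&\text{if }0\le R<C_k(\mu),\\0&\text{if }R>C_k(\mu).\end{cases}$$

**Proof.** Apply Proposition 3, or Proposition 4 with a rate strictly between $C_k(\mu)$ and $R$. ∎

If *every* player is limited to $2^{wR}$ states, imitation is impossible for $R<\max_kC_k(\mu)$ and possible for $R>C_N(\mu)$. These bounds coincide when all players but the last have perfect information, since then $\mathcal F_n=\mathcal M$. This covers the signalling form and all two-player forms.

### 7.2 Doing without a calendar

We now require ergodicity and allow no disclosure. Two sources then act independently from any fixed initial state, and hence also under $\nu_1$. So with several sources, some distributions cannot be imitated with any amount of memory.

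Call a player *central* if he is downstream from every source, and let $O$ be the set of noncentral players.

**Proposition 5.**

*(a) If the IOD has one source, then (i)–(iii) of Proposition 4 can be achieved by ergodic profiles without disclosure.*

*(b) Suppose the IOD has several sources, all members of $S$ are central, and $\mu$ has the same marginal on $O$ as some member of $\mathcal M$. Let $R>C_S(\mu)$. Then for all large $w$ there are ergodic profiles without disclosure in which each member of $S$ has at most $2^{wR}$ states, and along which $\|\nu_w-\mu^w\|\to0$ and $J_w\to0$.*

In these cases Corollary 2 holds for ergodic profiles. Part (b) applies to Penalva and Ryall's Gatekeeper form, in which player 3 sees players 1 and 2 and is seen by players 4 and 5. The central players are 3, 4 and 5. The condition on $\mu$ says that $a_1$ and $a_2$ are independent, which we have just seen to be necessary.

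## 8 Discussion

Our constructions leave an error that vanishes as $w$ grows. Exact imitation can cost more, a distinction studied for common information by Kumar, Li and El Gamal (2014). A standard rank argument shows this here.

**Proposition 6.** *Let $X$ be an information set of $k$, and let the matrix $[\mu(h,a_k)]_{h\in X,\,a_k\in A_k}$ have rank $d$. Without disclosure, $\nu_w=\mu^w$ requires $k$ to have at least $d^w$ states.*

In Section 3 with $r=0.2$, exact imitation therefore needs at least one bit per period, against $0.270$ for approximate imitation.

Three limitations remain. First, we assume that the observer knows the long-run frequencies. Estimating $\nu_w$ can take very long samples, and our ergodic profiles converge slowly. Second, we impose no incentives. The lower bounds apply to equilibria in particular, but the constructions need not be equilibria. Third, we have not determined the threshold under separate memory bounds for all players in a general form, or the ergodic threshold outside the cases of Proposition 5.

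## 9 Conclusions

Controlling for a fixed number of lags tests a game form jointly with a bound on memory. The memory rate says what that bound is. When $C_k(\mu)>0$ and $m$ is large, about $(\log m)/C_k(\mu)$ lags are necessary and sufficient to tell independent draws from $\mu$ apart from all play by finite automata in which player $k$ has $m$ states.

## A Background

For basic information theory see Cover and Thomas (2006). We use Pinsker's inequality, $D(\rho\Vert\mu)\ge(2/\ln2)\|\rho-\mu\|^2$. We also use the following consequence of Fano's inequality. Distributions on a finite set $\Omega$ at distance $\varepsilon$ satisfy

$$|H(\rho)-H(\rho')|\le\varepsilon\log|\Omega|+h_2(\varepsilon).\tag{2}$$

The next lemma is a version of Wyner's random coding argument. The Jensen step follows Hou and Kramer (2013).

**Lemma 2.** *Let $\mu=\sum_up_u\rho_u$ be a finite mixture, $C=\sum_up_uD(\rho_u\Vert\mu)$, $R>0$ and $B=\lceil2^{wR}\rceil$. There are tables $u(x,t)$, with $x\le B$ and $t\le w$, for which*

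$$\lambda=\frac1B\sum_x\bigotimes_t\rho_{u(x,t)},\qquad\bar\rho=\frac1{Bw}\sum_{x,t}\rho_{u(x,t)}$$

*satisfy $\bar\rho\to\mu$ and $D(\lambda\Vert\mu^w)\le w(C-R)^++O(\sqrt w)$. If $R>C$, then $D(\lambda\Vert\mu^w)$ decays exponentially in $w$.*

**Proof.** Draw the entries independently from $p$. By symmetry, $\mathbb E D(\lambda\Vert\mu^w)=\mathbb E\log(\lambda(z)/\mu^w(z))$, where $z$ is generated by the first row. Given that row and $z$, every other row assigns $z$ expected probability $\mu^w(z)$. Jensen's inequality gives

$$\mathbb E D(\lambda\Vert\mu^w)\le\mathbb E\log\big(1+2^{Z-wR}\big).$$

Here $Z$ is a sum of $w$ independent copies of $\log(\rho_U(a)/\mu(a))$, a bounded variable with mean $C$.

The right side is at most $1+\mathbb E(Z-wR)^+\le w(C-R)^++O(\sqrt w)$. If $R>C$, it is exponentially small, by Hoeffding's inequality applied to the event $Z>w(R+C)/2$. Also $\mathbb E\|\bar\rho-\mu\|=O(B^{-1/2})$. Choose a table for which $D(\lambda\Vert\mu^w)+B^{1/4}\|\bar\rho-\mu\|$ is at most its expectation. ∎

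We need two facts about automata.

*Matchers.* To recognize $g$ words of length $L$, it suffices to store the longest suffix of the input that is a prefix of one of them (Aho and Corasick, 1975). This *matcher* has at most $gL+1$ states. After $L$ inputs, its state depends only on the last $L$ inputs, whatever its initial state.

*Ergodicity.* A finite chain is ergodic if some state can be reached from every state in exactly the same number of steps.

## B Proofs

### B.1 Proposition 1

(a) The first claim follows from (1). If $\mu\in\mathcal F_k$, there is a $\theta_k$ with $\mu(h,a_k)=\mu(h)\theta_k(a_k\mid X)$ for every information set $X$ and every $h\in X$. If this holds for all $k$, the chain rule gives $\mu\in\mathcal M$. Conversely, $\mathcal M\subseteq\mathcal F_k$.

(b) Since nobody observes $k$, a pure profile of the others determines $a_{-k}$, and every $a_{-k}$ can arise. Hence $\mathcal F_k$ consists of the distributions under which $a_k$ and $a_{-k}$ are independent given $X_k$. For any admissible $U$,

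$$I(U;a)=I(U;X_k)+I(U;a\mid X_k)\ge\sum_X\mu(X)W_X(a_k;a_{-k}).$$

For equality, take a variable $U_X$ attaining $W_X$ for each $X$. Draw these independently of each other and of $X_k$. When $X_k=X$, draw $a$ from its conditional law given $U_X$. Then $U=(U_X)_X$ is admissible and attains the bound.

(c) Fix $a_k$. Let $E_1$ and $E_2$ be the events that $h$ occurs and $k$ does, or does not, play $a_k$. Define $E_3$ and $E_4$ likewise for $h'$. The quadratic form

$$f(\rho)=\rho(E_1)\rho(E_4)-\rho(E_2)\rho(E_3)$$

vanishes on $\mathcal F_k$. For an optimal mixture,

$$0=\sum_up_uf(\rho_u)=f(\mu)+\sum_up_uf(\rho_u-\mu).$$

The four events are disjoint, so

$$|f(\rho_u-\mu)|\le\tfrac14\Big(\sum_a|\rho_u(a)-\mu(a)|\Big)^2=\|\rho_u-\mu\|^2.$$

Pinsker's inequality and (1) give $C_k(\mu)\ge(2/\ln2)|f(\mu)|$, which is the claim. ∎

### B.2 Lemma 1

Fix $q_S$ and $a^1,\dots,a^{t-1}$. Given all initial states, consider the probability of this history together with a specified path of states for each player. It is a product with one factor per player, and each factor involves only that player's path.

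Sum over intermediate states and over the initial states outside $S$. The result is a product of one function of each $S$-member's period-$t$ state and one function of the outsiders' joint period-$t$ state. These states are therefore conditionally independent.

Each $k\in S$ thus acts according to the average of $\theta_k^q$ over his state, which is a behavior strategy. For the outsiders, draw their joint state and then draw an action at each of their information sets. This gives a distribution $\sigma$ on $\Pi$, as required. ∎

### B.3 Proposition 3

Write $\hat H=\hat H_S(\mu)$ and $\eta=(C_S(\mu)-R)/5$. An upper semicontinuous concave function on a simplex is the infimum of its affine majorants. So there is a function $\psi:A\to\mathbb R$ with

$$H(\rho)\le\mathbb E_\rho\psi\quad\text{for all }\rho\in\mathcal F_S,\qquad\mathbb E_\mu\psi\le\hat H+\eta.$$

For $z=(a^1,\dots,a^w)$ put $\Psi(z)=\sum_t\psi(a^t)$. Let $\nu^x$ be the law of $z$ given $q_S=x$, and define

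$$G_x=\{z:\nu^x(z)\ge2^{-\Psi(z)-\eta w}\},\qquad G=\bigcup_xG_x.$$

*The set $G$ is likely under $\nu_w$.* Let $\rho_t$ be the conditional law in Lemma 1. Then

$$-\log\nu^x(z)-\Psi(z)=\sum_t\big[-\log\rho_t(a^t)-\psi(a^t)\big].$$

Under $\nu^x$, each term has nonpositive conditional mean. Its conditional second moment is bounded by a constant depending only on $A$ and $\psi$, because $p\log^2p$ is bounded on $[0,1]$. Subtracting the conditional means gives a martingale with variance $O(w)$. By Chebyshev's inequality, $\nu^x(G_x)\ge1-O(1/w)$, uniformly in $x$ and in the steady state. Hence $\nu_w(G)\ge1-O(1/w)$.

*The set $G$ is unlikely under $\mu^w$.* Let

$$V=\{z:\ \Psi(z)\le w(\hat H+2\eta),\ \ \mu^w(z)\le2^{-w(H(\mu)-\eta)}\}.$$

Chebyshev's inequality gives $\mu^w(V)\ge1-O(1/w)$. Each $z\in G_x\cap V$ has $\nu^x(z)\ge2^{-w(\hat H+3\eta)}$, so there are at most $2^{w(\hat H+3\eta)}$ such sequences. Therefore

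$$\mu^w(G\cap V)\le2^{w(R+\hat H-H(\mu)+4\eta)}=2^{-\eta w}.$$

It follows that $\nu_w(G)-\mu^w(G)\ge1-O(1/w)$. ∎

### B.4 Proposition 4

Take an optimal mixture in Definition 1, and let $\rho_u$ be generated by $(\theta_S^u,\sigma^u)$. Take the table from Lemma 2. Let $\bar\lambda$ be the average of the $w$ cyclic shifts of $\lambda$. All its one-period marginals equal $\bar\rho$. By convexity of relative entropy,

$$wH(\bar\rho)-H(\bar\lambda)=D(\bar\lambda\Vert\mu^w)-wD(\bar\rho\Vert\mu)\le D(\bar\lambda\Vert\mu^w)\le D(\lambda\Vert\mu^w).$$

By (2), Lemma 2 and Pinsker's inequality, (ii) and (iii) follow once we construct a steady state with

$$\|\nu_w-\bar\lambda\|=O(w^{-2}).\tag{3}$$

Let $Y=w^2|\Pi|^w$. For each row $x$, round the probabilities of $\bigotimes_t\sigma^{u(x,t)}$ up or down to multiples of $1/Y$, keeping their sum equal to one. This gives a list of sequences $\pi(x,y,\cdot)\in\Pi^w$, $y\le Y$. A uniform draw from the list is within $w^{-2}$ of that product distribution.

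*Episode* $(x,y)$ lasts $w^3$ periods. In its period $t$, read modulo $w$, the members of $S$ use $\theta_S^{u(x,t)}$ and the others use $\pi(x,y,t)$. The *schedule* runs through $x=1,\dots,B$ for each $y$ in turn. It repeats after $E=YBw^3$ periods.

To follow it, members of $S$ count periods modulo $Bw^3$, and the others count modulo $E$. The synchronized states form a recurrent class with uniform stationary distribution. This gives (i) and $m_S=Bw^3$.

A window with a uniform starting date crosses the end of an episode with probability at most $w^{-2}$. If each episode's instructions were instead continued periodically, the window's law would be within $w^{-2}$ of $\bar\lambda$. This proves (3). ∎

### B.5 Proposition 5(a)

We add a way of restarting the schedule of B.4. Each $k\ge2$ has two histories $h_k^0,h_k^1$ in different information sets. Give him a password $c_k\in\{0,1\}^L$.

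A *preamble* consists of slots $2,\dots,n$, each of $L$ periods, and has length $P=(n-1)L$. In period $\ell$ of slot $k$, the players before $k$ play $h_k^{c_k(\ell)}$. The resulting sequence of information sets is $k$'s *signal*.

The *program* of player $k$ is to play his part in slots $k+1,\dots,n$ and then run his counter from zero indefinitely. After each period, player 1 restarts his program with probability $\delta=1/(w^2E)$. Each other player uses a matcher, and restarts whenever his last $L$ observations form his signal.

**False alarms.** In the *ideal run*, player 1 starts at date 1, each $k\ge2$ starts just after slot $k$, and nobody restarts. This defines $k$'s observations from the beginning of slot $k$ onward. A *false alarm* is an occurrence of his signal that ends $d\ge1$ periods after slot $k$.

Choose the passwords independently and uniformly. Fix $k$ and $d$, and condition on the other passwords and on play after the preamble. These are independent of $c_k$. A false alarm determines each bit $c_k(\ell)$ from an observation that is either fixed or determined by $c_k(\ell+d)$. By downward induction on $\ell$, at most one password qualifies. So the probability is at most $2^{-L}$.

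Let $G$ be independent of all this, with $\Pr(G=g)=\delta(1-\delta)^g$ for $g\ge0$. The probability of a false alarm by date $G+P+w$ is at most

$$n(1/\delta+P+w)2^{-L}.$$

Since $\log(1/\delta)=O(w)$, this is at most $w^{-2}$ for some $L=O(w)$. Fix passwords for which the probability is at most $w^{-2}$. A false alarm within the preamble would occur with certainty, so for $w\ge2$ there is none.

**Actual play.** Suppose player 1 restarts and is not interrupted. Use the same action draws for the actual and ideal runs. By induction on $k$, player $k$ receives his signal in slot $k$, whatever his earlier state. He then follows the ideal run until the first false alarm.

In particular, all counters and matchers are in a fixed state at the end of the preamble. That state can be reached from every state in exactly $P+1$ periods, so the profile is ergodic.

In the steady state, the time since player 1's last restart has the law of $G$. The probability that $G<P$, or that he restarts within the window, is at most $(P+w)\delta$. Given $G\ge P$, the residue of $G-P$ modulo $E$ is within $\delta E=w^{-2}$ of uniform. Hence $\nu_w$ is within $O(w^{-2})$ of its value in B.4, and (3) holds.

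Finally, each member of $S$ has at most $(L+1)(P+Bw^3)$ states, which gives (i). ∎

### B.6 Proposition 5(b)

All sources lie in $O$, and so do all parents of members of $O$. Let $\mathrm{Src}(j)$ be the set of sources from which $j$ is downstream. Let $r(j)$ be its least element, so that $r(j)=1$ for central players. Take $w$ large and put

$$b=\lceil w^{1/3}\rceil,\qquad T=b\lceil w/b\rceil,\qquad L=w^2.$$

The sources will hold periodic random tapes and transmit them in short pieces. Members of $S$ will compress the pieces as they arrive.

**Step 1: ideal play.** Fix $R'$ with $C_S(\mu)<R'<R$. Apply Lemma 2 to an optimal mixture, with length $b$ and rate $R'$. By Pinsker's inequality, $\|\lambda-\mu^b\|\le2^{-cb}$ for some $c>0$.

The law $\lambda$ results from drawing a uniform row $x$, drawing pure profiles $\pi^t\sim\sigma^{u(x,t)}$, and playing. The sequence $\alpha$ of actions of $O$ is a function of $\pi=(\pi^1,\dots,\pi^b)$. Let $\kappa(\cdot\mid\alpha)$ be the conditional law of $(x,\pi)$, defined arbitrarily when $\alpha$ has probability zero.

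Now draw $\alpha$ from the $O$-marginal of $\mu^b$ instead, and draw $(x,\pi)$ from $\kappa(\cdot\mid\alpha)$. Let $O$ play $\alpha$ and let the others follow $(x,\pi)$. Only the law of $\alpha$ has changed, so the resulting law $\beta$ satisfies

$$\|\beta-\mu^b\|\le2\cdot2^{-cb}.$$

The draw from $\kappa$ can be written as a function of $\alpha$ and an independent variable $\omega$ with $2^{O(b)}$ values. To see this, use one uniform variable for all the inverse distribution functions, and record only its place among their breakpoints.

By hypothesis, the $O$-marginal of $\mu$ is generated by independent random pure strategies of the members of $O$. A *seed* of source $s$ consists of these strategies for the players $j\in O$ with $r(j)=s$. A seed of source 1 also includes a copy of $\omega$.

A list of $b$ seeds from each source determines $\alpha$ and, using the first copy of $\omega$, determines $(x,\pi)$. Player $j$'s *entry* is his part of $\alpha$ if $j\in O$, the row $x$ if $j\in S$, and his part of $\pi$ otherwise. It depends only on the seeds of $\mathrm{Src}(j)$ and takes $2^{O(b)}$ values. It prescribes his strategies for $b$ periods.

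Give each source $s$ a cyclic *tape* of $T$ independent seeds and a uniform *phase* $\phi_s\in\mathbb Z_T$, which advances each period. Give player $j$ a *notebook* with $T/b$ cells. Cell $i$ governs the periods in which $\phi_{r(j)}\in\{ib,\dots,ib+b-1\}$. It is *correct* if it holds the entry computed from the length-$b$ tape segments starting at

$$ib+\phi_s-\phi_{r(j)},\qquad s\in\mathrm{Src}(j).\tag{4}$$

These positions do not change over time. In *ideal play*, everyone follows a correct notebook.

The actions of $O$ in any period depend only on the seeds read in that period, however their cells are aligned. Thus, given the phases, $T$ periods starting at $\phi_1=0$ have law $\beta^{T/b}$. Given the tapes as well, periods are independent and instructions are periodic, so other starting dates give cyclic shifts of this law. A window of ideal play is therefore within $2(T/b)2^{-cb}=O(w^{-2})$ of $\mu^w$.

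**Step 2: the automata.** After each period, each source independently redraws its tape and phase with probability $\delta$, chosen below. Call this a *renewal*. In the steady state, tapes and phases have the law described in Step 1.

A *packet* of $s$ is a tape position together with $b$ seeds. It is *true* if those seeds form the segment of $s$'s tape starting at that position. For each $s\in\mathrm{Src}(j)$, a nonsource $j$ stores one packet and an estimate of $\phi_s$. The estimate advances each period.

For each $k\ne s$ downstream from a source $s$, choose a parent of $k$ who is downstream from $s$. He is the *sender* on channel $(s,k)$. Choose two action profiles that differ only in his action and reach different information sets of $k$. Their common components are the channel's *context*.

A *message* $g$ consists of a channel, a phase and a packet. There are $2^{O(b^2)}$ messages. Each has a password $c_g\in\{0,1\}^L$. It specifies a sequence of the sender's two actions and a corresponding *signal*, a sequence of the receiver's two information sets.

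Receivers use matchers. On seeing the signal of $g$, the receiver stores its packet. He also sets his phase estimate for the next period to the message's phase plus $L$. Ties are broken by a fixed rule.

Each player divides time into *spells*, and his notebook changes only at the start of a spell. At that point a source makes all its cells correct. A nonsource recomputes any cell for which his packets have the positions (4), according to his phase estimates.

With probability $1-w^{-2}$ the new spell is *normal*. The player then follows his notebook for $L$ periods, using a separate advancing copy of the phase he held at the spell's start. Otherwise he chooses uniformly from this menu:

- *Hold* a specified action for a specified number of periods between $L$ and $2L$.
- *Send* his current phase and packet on a specified channel for which he is the sender. A source also specifies which of its $T$ true packets to send.

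The menu has $O(w^2)$ items, so each is chosen with probability at least $w^{-5}$.

A member of $S$ needs $(T/b)\log\lceil2^{bR'}\rceil=wR'+o(w)$ bits for his notebook and $O(b^2)=o(w)$ bits for everything else. This meets the memory bound.

**Step 3: false alarms.** A *false alarm* occurs when a receiver sees the signal of $g$ over an interval of $L$ periods that is not exactly a spell sending $g$.

Such an interval meets at most two spells of each player. Its *script* lists these spells, with their dates, types, held actions, messages, notebooks and copied phases. There are $2^{O(w)}$ scripts. Generate actions from independent uniform variables, one per player and period. A script, the passwords and these variables then determine play in the interval.

Choose the passwords independently and uniformly. Fix a message $g$ and a script in which the interval is not a spell sending $g$. Condition on the uniform variables and on all passwords except $c_g$.

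One of the sender's spells covers at least $L/2$ dates of the interval. At each such date $\ell$, the receiver's observation is either fixed or a function of $c_g(\ell+d)$, for a single shift $d\ne0$. A match therefore determines these bits $c_g(\ell)$, successively, from the remaining bits. Its probability is at most $2^{-L/2}$.

Sum over scripts and messages. Since $L=w^2$, we can fix passwords for which the sum of all false alarm probabilities is at most $2^{-L/4}$. This has two consequences:

- In actual play, a false alarm ends at any given date with probability at most $2^{-L/4}$. This is a union bound over scripts, so it does not matter that the realized script depends on play.
- Scripts consisting only of holding and sending produce no false alarms, since play under them is deterministic.

**Step 4: repair.** Call the joint state *coherent* if all notebooks are correct, all stored phases and packets are true, and every message being sent carries a true packet and the true phase of its first period. Coherence persists until a renewal or a false alarm.

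From any state, consider the following choices of spells, which we call a *repair*. Each player finishes his current spell and uses two holds to end a spell exactly at date $4L$. All later spells have length $L$. Everyone first holds a default action for one spell.

To *broadcast* a position of $s$, use the channels $(s,k)$ in increasing order of $k$, one per spell. On each channel the sender sends and everyone else holds the context. The source always selects the given position. By Step 3 there are no false alarms. So, absent a renewal, everyone downstream obtains the true phase and packet.

First broadcast position zero of every source. From then on all stored packets and phase estimates are true, so every cell that is recomputed becomes correct. Next, for each cell of each nonsource in turn, broadcast the positions (4) that it needs. Finish with one default hold by everyone.

A repair lasts a fixed number $\Lambda=O(wL)$ of periods and involves $O(w)$ choices. Fix the positions to be broadcast using the phases at its start. From any state, the required choices are made with probability at least $\gamma=2^{-O(w\log w)}$. Absent a renewal, they end in a coherent state.

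Suppose that all sources renew to specified tapes and phases of positive probability, that a repair follows without further renewal, and that everyone then starts a specified hold. Every component of the resulting state is determined. It can be reached from any state in exactly $\Lambda+1$ periods, so the profile is ergodic.

**Step 5: the steady state.** Put $K=\lceil w/\gamma\rceil$ and $\delta=w^{-2}/(K\Lambda+w)$. Consider a window of $w$ periods and the $K$ intervals of length $\Lambda$ preceding it. Four things can go wrong.

1. None of the $K$ intervals is a repair. This has probability at most $(1-\gamma)^K\le e^{-w}$.
2. A renewal occurs. This has probability at most $nw^{-2}$.
3. A false alarm occurs. This has probability at most $(K\Lambda+w)2^{-w^2/4}=O(w^{-2})$, since $K\Lambda=2^{O(w\log w)}$.
4. Some spell meeting the window is not normal. Each player spends a fraction at most $2w^{-2}$ of his time in such spells, and any spell meeting the window contains its first or last date. So this has probability at most $4nw^{-2}$.

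Outside these events, play in the window is the ideal play determined by the tapes and phases at its start. Step 1 gives $\|\nu_w-\mu^w\|=O(w^{-2})$, and (2) gives $J_w\to0$. ∎

### B.7 Proposition 6

Consider the probability that the players before $k$ produce histories $h^1,\dots,h^w\in X$ and that $k$ plays $a_k^1,\dots,a_k^w$. Without disclosure, the earlier players never observe $k$ or his successors. This probability is therefore

$$\sum_q\Pr(q,h^1,\dots,h^w)\,f_q(a_k^1,\dots,a_k^w),$$

where $q$ is $k$'s initial state and $f_q$ is the law of his actions when he sees $X$ in every period. The matrix of these probabilities has rank at most his number of states. If $\nu_w=\mu^w$, it is the $w$-th Kronecker power of the given matrix, and so has rank $d^w$. ∎
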